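# Metric inequality, qualification condition and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Asplund space, the metric inequality holds for closed sets which satisfy the limiting qualification condition and of which all but one are sequentially normally compact. We determine what these hypotheses imply about topological dimension. In a space of dimension $d\le\infty$, integers $k_1,\dots,k_n<d$, with $n\ge2$, occur as the local covering dimensions of such sets if and only if all $k_i\ge1$ and either $n<d$, or $n=d$ and all $k_i=d-1$. In particular, the hypotheses can be satisfied by $d-1$ connected one-dimensional sets in $\mathbb R^d$, and by any finite number of them in infinite dimensions. For the Hausdorff dimension in $\mathbb R^d$, we prove that the classical bound on the sum of the codimensions holds for arbitrary closed sets satisfying the condition.

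*Mathematics Subject Classification.* 49J52, 49J53, 54F45, 28A78.

*Key words and phrases.* Limiting normal cone, qualification condition, metric inequality, sequential normal compactness, covering dimension, Hausdorff dimension.

## 1. Introduction

Let $S_1,\dots,S_n$ be closed subsets of an Asplund space $X$, with a common point $\bar x$. We consider the following condition on their limiting Fréchet normal cones:

$$x_i^*\in\hat N(S_i,\bar x),\quad x_1^*+\dots+x_n^*=0\quad\Longrightarrow\quad x_1^*=\dots=x_n^*=0. \tag{Q}$$

Suppose that (Q) holds and that all the sets but one are sequentially normally compact at $\bar x$. Ngai & Théra [13, Proposition 3.7 and Theorem 3.8] obtain the metric inequality

$$d_{S_1\cap\dots\cap S_n}(x)\le a\big(d_{S_1}(x)+\dots+d_{S_n}(x)\big)\quad\text{for }x\text{ near }\bar x,$$

and the intersection formula

$$\hat N(S_1\cap\dots\cap S_n,\bar x)\subseteq \hat N(S_1,\bar x)+\dots+\hat N(S_n,\bar x). \tag{1.1}$$

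For smooth submanifolds of $\mathbb R^d$, condition (Q) is transversality, and it has a third basic consequence:

$$\sum_{i=1}^n(d-\dim S_i)\le d. \tag{1.2}$$

Our aim is to find how much of (1.2) can be added to the conclusions of [13].

For topological dimension we give a complete answer (Theorem 4.4), and very little of (1.2) survives. The reason is that a one-dimensional set can be sequentially normally compact and have, at a point, exactly the normal cone of half a hyperplane (Theorem 3.1). Thus (Q) can hold for two one-dimensional sets in $\mathbb R^3$, and for $d-1$ of them in $\mathbb R^d$. With one more set the situation changes: if $d$ sets with empty interior satisfy (Q) in $\mathbb R^d$, each contains Lipschitz hypersurfaces (Theorem 4.1). For Hausdorff dimension, (1.2) holds without any regularity assumption (Theorem 5.1).

The relation of (Q) to metric regularity and to stability under translations is well understood; see Kruger [8], Lewis, Luke & Malick [10] and Ioffe [5]. The closest earlier example known to us is due to Bressan [3]. It consists of two closed sets in $\mathbb R^4$ which meet only at the origin, although a Boltyanskii cone of one and the Clarke cone of the other are strongly transversal. That example already shows that a Clarke cone need not have the topological properties of a tangent space. Related phenomena are the open mappings which raise dimension, going back to Kolmogorov [6], and the robust intersections of Bonatti & Díaz [2]. In the opposite direction, the closed affine hull of a sequentially normally compact set has finite codimension [12, Theorem 1.21]. Theorem 3.1 shows that this has no topological counterpart.

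Section 2 collects definitions and auxiliary facts. The one-dimensional sets are constructed in Section 3. In Section 4 we prove the obstructions and derive the classification. The last section concerns Hausdorff dimension.

## 2. Basic definitions and auxiliary results

Let $S$ be a closed subset of a Banach space $X$. The *Fréchet normal cone* at $x\in S$ is

$$N^F(S,x):=\Big\{x^*\in X^*:\ \limsup_{S\ni y\to x}\frac{\langle x^*,y-x\rangle}{\|y-x\|}\le0\Big\}.$$

The *limiting normal cone* $\hat N(S,x)$ consists of the weak\* limits of sequences $x_j^*\in N^F(S,x_j)$ with $S\ni x_j\to x$. The set is *sequentially normally compact* (SNC) at $x$ if every such sequence which is weak\* null is norm null. This is automatic in finite dimensions. We write $B(x,r)$ for a closed ball and $|\cdot|$ for the Euclidean norm.

By $\dim$ we mean covering dimension, and $\dim_xS$ is the minimum of $\dim(S\cap U)$ over the neighborhoods $U$ of $x$. We use the following facts about metrizable spaces (see [4]).

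- Every such space has a $\sigma$-discrete base, that is, a base which is a countable union of discrete families.
- One has $\dim M\le k$ if and only if $M$ has a $\sigma$-discrete base whose members have boundaries of dimension at most $k-1$. Here $\dim\emptyset=-1$.
- Dimension is monotone, and it is subadditive under products. A finite union of closed sets of dimension at most $k$ has dimension at most $k$. Also, $\dim[0,1]^k=k$.

A closed set $S\subset\mathbb R^d$ is *epi-Lipschitz* at a boundary point $x$ if, in suitable orthonormal coordinates, it coincides near $x$ with the epigraph of a Lipschitz function. A *Lipschitz hypersurface* is, in such coordinates, the graph of a Lipschitz function on a nonempty open subset of $\mathbb R^{d-1}$. We need two classical theorems.

**(R)** (Rockafellar [14]; see also [15].) *Let $x$ be a boundary point of a closed set $S\subset\mathbb R^d$. If $0$ is not in the convex hull of the unit vectors of $\hat N(S,x)$, then $S$ is epi-Lipschitz at $x$.*

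**(B)** (Bárány [1].) *If each of $d+1$ subsets of $\mathbb R^d$ has $0$ in its convex hull, then one can choose a point from each so that $0$ is in the convex hull of the chosen points.*

The next two lemmas use only standard arguments.

**Lemma 2.1** *Let closed sets $S_1,\dots,S_n\subset\mathbb R^d$ satisfy* (Q) *at $\bar x$. There are $\gamma,R>0$ and open cones $V_i\subset\mathbb R^d\setminus\{0\}$ such that $\hat N(S_i,x)\subset V_i\cup\{0\}$ for $x\in S_i\cap B(\bar x,R)$, and*

$$\Big|\sum_i\xi_i\Big|\ge\gamma\Big(\sum_i|\xi_i|^2\Big)^{1/2}\quad\text{for all }\xi_i\in V_i\cup\{0\}. \tag{2.1}$$

*Proof.* By compactness, the inequality holds on the closed cones $N_i:=\hat N(S_i,\bar x)$ with some constant $2\gamma>0$. For small $\epsilon>0$ it then holds with $\gamma$ on the cones $V_i:=\{\xi:d_{N_i}(\xi)<\epsilon|\xi|\}$, with $0$ adjoined. The number $R$ exists because $\hat N(S_i,\cdot)$ has closed graph. □

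**Lemma 2.2** *Let $S$ be a closed subset of an Asplund space $X$, and let $\dim_{\bar x}S=0$. Then $\hat N(S,\bar x)=X^*$. If $X$ is infinite dimensional, $S$ is not SNC at $\bar x$.*

*Proof.* Fix $x^*\in X^*$ and $\epsilon>0$. There is a nonempty set $A\subset S\cap B(\bar x,\epsilon)$ which is closed and open in $S$. By Ekeland's principle, for some $p\in A$ the function $-x^*+\epsilon\|\cdot-p\|$ attains its minimum over $A$ at $p$. The fuzzy sum rule (see [13, Section 2]) gives a Fréchet normal to $A$, and hence to $S$, at a point of $A$ and within $2\epsilon$ of $x^*$. This proves the first assertion.

For the second, approximate in this way the terms of a weak\* null sequence of unit functionals. Such a sequence exists by the Josefson–Nissenzweig theorem. □

## 3. One-dimensional sets whose normal cone is a half-plane

**Theorem 3.1** *Let $X$ be a Banach space, let $a^*,b^*\in X^*$ be linearly independent, and let $k$ be an integer with $1\le k<\dim X$. There is a closed connected set $S\ni0$ such that:*

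*(i) at every $x\in S$, the set $S$ is SNC and $\dim_xS=k$;*

*(ii) $N^F(S,0)=\hat N(S,0)=\mathbb Ra^*+\mathbb R_+b^*$.*

For the proof, let $Y$ be a Banach space and put $Z:=\mathbb R\times\mathbb R\times Y$. A *move* is a pair $(h,v)\in\mathbb R\times Y$ with $\|v\|\le h$. We call $A\subset Z$ *stable* if, for every $(t,s,y)\in A$ and every move $(h,v)$, there is $s'$ such that

$$|s'-s|\le h\quad\text{and}\quad(t+h,s',y+v)\in A. \tag{3.1}$$

This is the notion of a stable bridge of Krasovskii & Subbotin [7], for the game in which $t$ is time, the opponent controls $y$, and we control $s$. We call $A$ *full* if its fiber $\{s:(t,s,y)\in A\}$ is nonempty for every $(t,y)$. We also write

$$A^\eta:=A+\{0\}\times[-\eta,\eta]\times\{0\}.$$

If $A$ is stable, so are $A^\eta$ and the closure of $A$. For the closure, one takes a convergent subsequence of the numbers $s'$. If $A$ is closed and stable, the two points in (3.1) can be chosen so that they are joined by an arc of $A$ lying over the segment from $(t,y)$ to $(t+h,y+v)$. To see this, subdivide the move and apply the Arzelà–Ascoli theorem.

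The main step is to make a stable set avoid a graph of codimension two. Shortly before reaching the obstacle, we commit to passing on one side of it.

**Lemma 3.2** *Let $f,g:Y\to\mathbb R$ be $\frac12$-Lipschitz, and put*

$$G(f,g):=\{(f(y),g(y),y):y\in Y\}.$$

*Let $A$ be closed, stable and full, and let $\eta>0$. There are a closed, stable and full set $\tilde A$ and $\tilde\eta>0$ such that $\tilde A^{\tilde\eta}\subset A^\eta\setminus G(f,g)$.*

*Proof.* Put $\rho:=\eta/2$ and $\delta:=\rho/9$, and consider on $Z$ the functions

$$\sigma:=t-f(y)+\delta,\qquad u:=s-g(y).$$

In a step (3.1), their increments satisfy

$$h/2\le\Delta\sigma\le3h/2,\qquad|\Delta u|\le3h/2\le3\Delta\sigma.$$

Hence the two sets

$$A_\pm:=A\cap\{\sigma\ge0,\ \pm u\ge-3\sigma\}$$

are stable. They cover $A\cap\{\sigma\ge0\}$. Define

$$P_\pm(t,s,y):=\big(t,\ \operatorname{med}\{s,\ s\pm\rho,\ g(y)\pm\sigma/3\},\ y\big),$$

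where $\operatorname{med}$ is the median. In a step (3.1), each of its three arguments changes by at most $h$, and therefore so does the median. Thus $P_+(A_+)$ and $P_-(A_-)$ are stable. Set

$$D:=(A\cap\{\sigma\le0\})\cup P_+(A_+)\cup P_-(A_-).$$

This set is full and is contained in the closed set $A^\rho$.

We check that $D$ is stable. Only moves starting in $A\cap\{\sigma\le0\}$ and ending with $\sigma>0$ need attention. Split such a move into two proportional parts, the first ending at $\sigma=0$, and perform the first part in $A$. At the point reached, choose the sign for which $\pm u\ge0$. That point belongs to $A_\pm$ and is fixed by $P_\pm$. The second part can therefore be performed in $P_\pm(A_\pm)$.

A median lies between the minimum and the maximum of any two of its arguments. Consequently,

$$\pm u\ge\min\{\rho-3\sigma,\ \sigma/3\}\quad\text{on }P_\pm(A_\pm).$$

This gives $|u|\ge\delta/6$ on $D\cap\{\delta/2\le\sigma\le2\delta\}$. The closure $\tilde A$ of $D$ satisfies the same inequality on $\{\sigma=\delta\}$. Since $G(f,g)=\{\sigma=\delta,\ u=0\}$, we may take $\tilde\eta:=\delta/12$. □

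**Lemma 3.3** *There is a closed, stable and full set $A\subset Z$ with $\dim A\le1$.*

*Proof.* Let $\bigcup_{j\in\mathbb N}\mathcal U_j$ be a base of $Y$, each $\mathcal U_j$ being discrete. For rational $q>0$, put

$$\varphi_{j,q}(y):=\min\Big\{q,\ \tfrac12\operatorname{dist}\big(y,Y\setminus\textstyle\bigcup\mathcal U_j\big)\Big\},$$

where the distance to the empty set is $+\infty$. The functions $c\pm\varphi_{j,q}$, with $c\in\mathbb Q$, form a countable family $\mathcal F$ of $\frac12$-Lipschitz functions.

We call *lenses* the open sets

$$L=\{(r,y)\in\mathbb R\times Y:\ y\in U,\ |r-c|<\varphi_{j,q}(y)\},\qquad U\in\mathcal U_j.$$

They form a base of $\mathbb R\times Y$, and those with given $j,q,c$ form a discrete family. The boundary of $L$ lies in the two graphs $r=c\pm\varphi_{j,q}(y)$. Indeed, suppose that $(r,y)\in\overline L$ and $|r-c|<\varphi_{j,q}(y)$. Then $y\in\overline U\cap\bigcup\mathcal U_j=U$, so $(r,y)\in L$.

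Enumerate the sets $G(f,g)$ with $f,g\in\mathcal F$. Start from $A_0:=\{s=0\}$ and $\eta_0:=1$, and apply Lemma 3.2 to these sets in turn. We obtain a decreasing sequence of closed stable sets $A_l^{\eta_l}$ whose fibers are nonempty compact subsets of $[-1,1]$. By compactness of the fibers, their intersection $A$ is full and stable. It is closed and misses every $G(f,g)$ with $f,g\in\mathcal F$.

Fix $f\in\mathcal F$. The projection $(t,s,y)\mapsto(s,y)$ maps $\{t=f(y)\}$ homeomorphically onto $\mathbb R\times Y$. The image of $A\cap\{t=f(y)\}$ misses the boundary of every lens, so

$$\dim\big(A\cap\{t=f(y)\}\big)\le0.$$

Exchanging $t$ and $s$, we also get $\dim(A\cap\{s=g(y)\})\le0$ for $g\in\mathcal F$.

Finally, the sets $\{(t,s,y)\in A:(t,y)\in L,\ (s,y)\in L'\}$, where $L$ and $L'$ are lenses, form a $\sigma$-discrete base of $A$. The relative boundary of each lies in the union of four closed sets of the two kinds just considered. Hence $\dim A\le1$. □

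*Proof of Theorem 3.1.* First let $k=1$. Identify $X$ with $Z$, where

$$t=-\langle b^*,\cdot\rangle,\qquad s=\langle a^*,\cdot\rangle,\qquad Y=\ker a^*\cap\ker b^*.$$

Translate the set $A$ of Lemma 3.3 so that it contains $0$. Put $\Omega:=\{|s|\le t,\ \|y\|\le t\}$. A step (3.1) cannot leave $\Omega$, so $A\cap\Omega$ is stable. Let $A'$ be its connected component containing $0$. Since moves can be performed along arcs, $A'$ is stable and each of its nonempty relatively open subsets contains an arc. Thus the closed set $A'$ has dimension one at every point.

The mapping

$$\Psi(t,s,y):=(t^2,t^2s,y)$$

is a homeomorphism of $\Omega$ onto the closed set $\Omega':=\{t\ge0,\ |s|\le t^{3/2},\ \|y\|\le t^{1/2}\}$. We take $S:=\Psi(A')$. This set is closed, connected and of dimension one at every point.

Let $(t,s,y)\in A'$, and let $(\tau,\zeta,y^*)$ be a Fréchet normal to $S$ at $\Psi(t,s,y)$. Given $\|v\|\le1$, perform the moves $(h,hv)$, with resulting values $s_h$. Along some sequence $h\downarrow0$, the quotients $(s_h-s)/h$ converge to a number $w\in[-1,1]$. The corresponding difference quotients of $\Psi$ converge to $(2t,2ts+t^2w,v)$, so

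$$2t\tau+(2ts+t^2w)\zeta+\langle y^*,v\rangle\le0.$$

Since $|s|\le t$ and $v$ is arbitrary, $2t\tau+\|y^*\|\le3t^2|\zeta|$. We deduce

$$\|y^*\|\le2t|\tau|+3t^2|\zeta|,\qquad \tau\le\tfrac32t|\zeta|. \tag{3.2}$$

When $t=0$, the second inequality needs a separate argument. The point is then the origin, and the moves $(h,0)$ give points $h^2(1,s_h,0)\in S$ with $s_h\to0$. Hence $\tau\le0$.

The first inequality in (3.2) shows that $S$ is SNC everywhere. Letting $t\to0$ in both inequalities gives

$$\hat N(S,0)\subset\{(\tau,\zeta,0):\tau\le0\}=\mathbb Ra^*+\mathbb R_+b^*.$$

All these functionals are Fréchet normals at $0$, because $S\subset\Omega'$. This settles the case $k=1$.

For general $k$, write $\ker a^*\cap\ker b^*=Y\oplus F$, with $Y$ closed and $\dim F=k-1$. Construct $S$ in $\mathbb R\times\mathbb R\times Y$ as above and take $S\times F$. Its normals are those of $S$, extended by zero on $F$. Its dimension is at most $k$, and every nonempty relatively open subset contains the product of an arc and a $(k-1)$-cube. □

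**Corollary 3.4** *Let $X$ be an Asplund space with $\dim X>n$. There are $n$ closed, connected, one-dimensional sets which are SNC everywhere and satisfy* (Q) *at $0$. They satisfy the metric inequality at $0$, and their intersection has dimension one at $0$.*

*Proof.* Choose linearly independent $b^*,a_1^*,\dots,a_n^*$, and apply Theorem 3.1 to each pair $(a_i^*,b^*)$. If $\sum_i(\alpha_ia_i^*+\beta_ib^*)=0$ with $\beta_i\ge0$, then all the coefficients vanish. This is (Q), and the metric inequality follows from [13]. By (1.1), $-b^*$ is not a limiting normal to the intersection at $0$. Lemma 2.2 therefore excludes dimension zero. □

**Remark 3.5** The normal cones at $0$ in Corollary 3.4 are convex. The example therefore persists if the cones in (Q) are replaced by their closed convex hulls.

## 4. Qualification condition and topological dimension

We now show that, for $d\ge3$, the number $d-1$ of one-dimensional sets in $\mathbb R^d$ cannot be increased.

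**Theorem 4.1** *Let $d\ge2$, and let closed sets $S_1,\dots,S_n\subset\mathbb R^d$ satisfy* (Q) *at a common boundary point $\bar x$. Suppose that none of them is epi-Lipschitz at $\bar x$. Then $n\le d$. If $n=d$, then for every neighborhood $U$ of $\bar x$, each $S_i\cap U$ contains a Lipschitz hypersurface.*

Two lemmas are needed. The first is a form of the familiar fact that the complement of a tropical hypersurface has convex components (see [11]). We give a direct proof.

**Lemma 4.2** *Let $A_1,\dots,A_{d-1}\subset\mathbb R^d$ be finite sets with $0\in\operatorname{int}\operatorname{conv}A_i$, and put*

$$K:=\Big\{\sum_{i=1}^{d-1}\lambda_ia_i:\ a_i\in A_i,\ \lambda_i\ge0\Big\}.$$

*Then every component of $\mathbb R^d\setminus K$ is convex.*

*Proof.* Every point of $K$ has such a representation with linearly independent $a_i$. Indeed, one can reduce to an independent subfamily by Carathéodory's theorem, and then complete it from the unused sets $A_j$, each of which spans $\mathbb R^d$. Thus $K$ is a finite union of closed simplicial cones of dimension $d-1$.

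Two points of a component are joined by a polygonal path in it. It therefore suffices to prove that $[p,q]$ misses $K$ whenever $[p,r]\cup[r,q]$ does.

Suppose this fails. After a small perturbation, $[p,q]$ crosses the relative interior of one of the simplicial cones transversally, while the other two segments still miss $K$. These are open conditions. We may thus also assume that $p,q,r$ span an affine plane $\Pi$, with direction space $E$, such that for every subspace $M$ spanned by a subset of $\bigcup_iA_i$,

$$\Pi\cap M=\emptyset\ \text{ if }\dim M\le d-3,\qquad E\oplus M=\mathbb R^d\ \text{ if }\dim M=d-2. \tag{4.1}$$

Let $\Delta$ be the triangle with vertices $p,q,r$. Because the crossing is transversal, $K\cap\Delta$ is not contained in $[p,q]$. Hence $\operatorname{conv}(K\cap\Delta)$ has an extreme point $\xi\notin[p,q]$. It belongs to $K$ and to the relative interior of $\Delta$. Write $\xi=\sum_i\lambda_ia_i$ with independent $a_i\in A_i$ and $\lambda_i\ge0$.

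Suppose that all $\lambda_i>0$. The hyperplane spanned by the $a_i$ contains a nonzero $w\in E$. Then $\xi\pm\epsilon w\in K\cap\Delta$ for small $\epsilon$, contrary to extremality.

By (4.1), exactly one coefficient $\lambda_j$ therefore vanishes. Let $P$ be the projection onto $E$ along $\operatorname{span}\{a_i:i\ne j\}$. For small $\epsilon>0$,

$$\xi+\epsilon Pb=\epsilon b+\big(\xi+\epsilon(Pb-b)\big)\in K\cap\Delta\quad\text{for all }b\in A_j.$$

But $0$ is an interior point of $\operatorname{conv}P(A_j)$ in $E$. Again $\xi$ is not extreme, a contradiction. □

**Lemma 4.3** *Let $S\subset\mathbb R^d$ be closed, and let $C\subset\mathbb R^d\setminus\{0\}$ be an open convex cone containing a Fréchet normal to $S$ at $p$. Suppose that*

$$\hat N(S,x)\cap\operatorname{bd}C=\{0\}\quad\text{for all }x\in S\text{ near }p.$$

*Then $S$ contains a Lipschitz hypersurface through $p$.*

*Proof.* Assume that $p=0$, and take a unit vector $\nu\in C\cap N^F(S,0)$. The cone

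$$T:=\{w:\langle\xi,w\rangle\ge0\text{ for all }\xi\in C\}$$

is nonzero, and its dual cone is $\overline C$. Since $C$ is open, each of its elements is strictly positive on $T\setminus\{0\}$. Choose $\kappa,r>0$ such that

$$\langle\nu,w\rangle\ge2\kappa|w|\ \text{ on }T,\qquad \langle\nu,x\rangle\le\kappa|x|\ \text{ on }S\cap B(0,r). \tag{4.2}$$

Consider the closed set

$$\Sigma:=\big(S\cap B(0,r)\big)-T.$$

It contains $0$ and, by (4.2), misses $T\setminus\{0\}$. Thus $0\in\operatorname{bd}\Sigma$.

Let $q=x-w\in\Sigma$, with $x\in S\cap B(0,r)$ and $w\in T$. From (4.2),

$$2\kappa|w|\le\kappa|x|+|q|\le\kappa|w|+(1+\kappa)|q|.$$

So $w$ and $x$ tend to $0$ as $q\to0$.

Now let $q$ be near $0$, and let $0\ne\xi\in N^F(\Sigma,q)$. Both $(S\cap B(0,r))-w$ and $x-T$ lie in $\Sigma$ and contain $q$. Therefore

$$\xi\in N^F(S,x),\qquad\xi\in\overline C,\qquad\langle\xi,w\rangle=0.$$

The hypothesis forces $\xi\in C$. Hence $w=0$ and $q=x\in S$.

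Points carrying a nonzero Fréchet normal are dense in $\operatorname{bd}\Sigma$, as one sees by projecting exterior points onto $\Sigma$. So $\operatorname{bd}\Sigma\subset S$ near $0$. We have also shown that

$$\hat N(\Sigma,0)\subset\hat N(S,0)\cap\overline C\subset C\cup\{0\}.$$

As $C$ is convex and omits $0$, theorem (R) shows that $\Sigma$ is epi-Lipschitz at $0$. Its boundary provides the required hypersurface. □

*Proof of Theorem 4.1.* By (R), the unit vectors of each $\hat N(S_i,\bar x)$ have $0$ in their convex hull. If $n>d$, then (B) contradicts (Q).

Let $n=d$. By symmetry it suffices to treat $S_d$. Take $V_i$ and $R$ from Lemma 2.1. Since $V_i$ is open and $0\in\operatorname{conv}V_i$, there are finite sets $A_i\subset-V_i$, for $i<d$, with $0\in\operatorname{int}\operatorname{conv}A_i$. Let $K$ be the set of Lemma 4.2. By (2.1), $K\cap V_d=\emptyset$.

Since $\bar x\in\operatorname{bd}S_d$, some $p\in S_d$ in the interior of $U\cap B(\bar x,R)$ carries a nonzero Fréchet normal $\nu$. Then $\nu\in V_d$, so $\nu\notin K$. The component $C$ of $\mathbb R^d\setminus K$ containing $\nu$ is an open cone, and it is convex by Lemma 4.2. It omits $0$, and its boundary lies in $K$. Lemma 4.3 now applies at $p$. □

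We can now state the classification.

**Theorem 4.4** *Let $X$ be an Asplund space of dimension $d$, where $2\le d\le\infty$. Let $n\ge2$, and let $k_1,\dots,k_n$ be integers with $0\le k_i<d$. The following assertions are equivalent:*

*1) There are closed sets $S_1,\dots,S_n\subset X$ satisfying* (Q) *at a common point $\bar x$, all but one SNC at $\bar x$, with $\dim_{\bar x}S_i=k_i$ for every $i$.*

*2) All $k_i\ge1$, and either $n<d$, or $n=d$ and $k_1=\dots=k_n=d-1$.*

*Proof.* 2) ⇒ 1). If $n<d$, argue as in Corollary 3.4, using Theorem 3.1 with $k=k_i$. If $n=d$, take the coordinate hyperplanes.

1) ⇒ 2). Since $k_i<d$, no $S_i$ has interior points near $\bar x$. In particular, $\bar x$ is a boundary point of each set.

Suppose, say, that $k_1=0$. By Lemma 2.2, $\hat N(S_1,\bar x)=X^*$. Moreover, $S_2$ is SNC at $\bar x$: this is automatic if $d<\infty$, and otherwise $S_1$ is the exceptional set. In an Asplund space, a closed set has a nonzero limiting normal at every boundary point where it is SNC [12, Corollary 2.24]. Such a normal to $S_2$, together with its negative in $\hat N(S_1,\bar x)$, contradicts (Q). Hence all $k_i\ge1$.

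If $d=\infty$, there is nothing more to prove. If $d<\infty$, none of the sets is epi-Lipschitz at $\bar x$, and Theorem 4.1 gives the remaining assertions. □

Theorem 4.1 also shows that the half-plane of Theorem 3.1 is the smallest possible convex cone for sets of codimension at least two.

**Corollary 4.5** *Let $S\subset\mathbb R^d$ be closed, let $\bar x\in S$, and suppose that $\dim_{\bar x}S\le d-2$. Then $\operatorname{conv}\hat N(S,\bar x)$ contains a closed half-plane bounded by a line through $0$.*

*Proof.* By (R), this convex cone contains a line $\ell$ through $0$. If it contained no such half-plane, it would equal $\ell$. Take $d-1$ hyperplanes through $\bar x$ whose normals form a basis of $\ell^\perp$. Together with $S$ they would satisfy (Q), and Theorem 4.1 would give $\dim_{\bar x}S\ge d-1$. □

## 5. Qualification condition and Hausdorff dimension

We write $\dim_H$ for Hausdorff dimension.

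**Theorem 5.1** *Let closed sets $S_1,\dots,S_n\subset\mathbb R^d$ satisfy* (Q) *at $\bar x$. Then, for every neighborhood $U$ of $\bar x$,*

$$\sum_{i=1}^n\big(d-\dim_H(S_i\cap U)\big)\le d. \tag{5.1}$$

Persistence of the intersection under small translations is not enough to give (5.1). Two compact subsets of $\mathbb R$ of Hausdorff dimension zero can have an interval in their difference set, by being thin at different scales. We use the fact that (Q) survives when each set is magnified by its own factor.

The following lemma is the known comparison between lower dimension and Hausdorff dimension, which goes back to Larman [9]. We include the short proof.

**Lemma 5.2** *Let $S\subset\mathbb R^d$ be closed, $\bar x\in S$, $R>0$ and $s>\dim_H(S\cap B(\bar x,R))$. For every $\lambda\in(0,1/4)$ there is a ball $B(x,r)\subset B(\bar x,R)$, with $x\in S$ and $r>0$, such that $S\cap B(x,r/2)$ is covered by at most $\lambda^{-s}$ balls of radius $3\lambda r$.*

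*Proof.* Suppose not, and put $N:=\lfloor\lambda^{-s}\rfloor+1$. For every such ball, $S\cap B(x,r/2)$ then contains $N$ points at mutual distances greater than $3\lambda r$. The balls of radius $\lambda r$ about these points lie in $B(x,r)$ and are more than $\lambda r$ apart.

Iterate this selection, starting from $B(\bar x,R)$, and give mass $N^{-j}$ to each ball of generation $j$. We obtain a probability measure on $S\cap B(\bar x,R)$ for which every set of diameter at most $\lambda^jR$ has mass at most $\lambda^{js}$. The mass distribution principle gives $\dim_H(S\cap B(\bar x,R))\ge s$, a contradiction. □

*Proof of Theorem 5.1.* We may assume that $n\ge2$. Take $\gamma,R$ from Lemma 2.1, with $B(\bar x,R)\subset U$, and fix $s_i>\dim_H(S_i\cap U)$. Given $\lambda\in(0,1/4)$, let $B(x_i,r_i)$ be the ball supplied by Lemma 5.2 for $S_i$ and $s_i$. Put

$$T_i:=(S_i-x_i)/r_i.$$

Each $T_i$ contains $0$, and its normals at points of the unit ball lie in $V_i\cup\{0\}$. Also, $T_i\cap B(0,1/2)$ is covered by at most $\lambda^{-s_i}$ balls of radius $3\lambda$.

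Let $c:=\gamma/(4+4\gamma)$, and let $a=(a_1,\dots,a_n)\in(\mathbb R^d)^n$ satisfy $|a|\le c$. The coercive function

$$\Big(\sum_i|z+a_i-p_i|^2\Big)^{1/2}+\frac\gamma2|z|,\qquad z\in\mathbb R^d,\ p_i\in T_i,$$

attains its minimum, which is at most $|a|$. At a minimizer we therefore have

$$|z|\le2|a|/\gamma,\qquad|p_i|\le|z|+2|a|\le1/2.$$

Minimality in $p_i$ shows that $\xi_i:=z+a_i-p_i$ belongs to $N^F(T_i,p_i)$. If some $\xi_i\ne0$, minimality in $z$ gives

$$\Big|\sum_i\xi_i\Big|\le\frac\gamma2\Big(\sum_i|\xi_i|^2\Big)^{1/2},$$

contrary to (2.1). Hence $p_i=z+a_i$ for every $i$.

Taking $a_n=0$, we see that the set

$$\{(p_1-p_n,\dots,p_{n-1}-p_n):\ p_i\in T_i\cap B(0,1/2)\}$$

contains the ball of radius $c$ about $0$ in $\mathbb R^{d(n-1)}$. On the other hand, it is covered by at most $\lambda^{-\sum_is_i}$ balls of radius $6\sqrt n\,\lambda$. Comparison of volumes gives

$$c^{d(n-1)}\le(6\sqrt n)^{d(n-1)}\,\lambda^{d(n-1)-\sum_is_i}.$$

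As $c$ does not depend on $\lambda$, letting $\lambda\downarrow0$ yields $\sum_is_i\ge d(n-1)$. Now let $s_i$ decrease to $\dim_H(S_i\cap U)$. □

**Remark 5.3** Coordinate subspaces realize every tuple of integer dimensions allowed by (5.1), so the bound is sharp. We do not determine which non-integer tuples occur; Theorem 4.1 shows that (5.1) is not the only restriction on them. The one-dimensional sets of Theorem 3.1 are consistent with (5.1). They project onto $\{(t,y):\|y\|^2\le t\}$, so in $\mathbb R^d$ their Hausdorff dimension is at least $d-1$.

## References

[1] Bárány I., *A generalization of Carathéodory's theorem*, Discrete Math. **40**, 141–152, 1982.

[2] Bonatti C., Díaz L. J., *Persistent nonhyperbolic transitive diffeomorphisms*, Ann. of Math. **143**, 357–396, 1996.

[3] Bressan A., *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim. **45**, 2054–2064, 2007.

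[4] Engelking R., *Theory of Dimensions, Finite and Infinite*, Heldermann, Lemgo, 1995.

[5] Ioffe A. D., *Transversality in variational analysis*, J. Optim. Theory Appl. **174**, 343–366, 2017.

[6] Kolmogorov A., *Über offene Abbildungen*, Ann. of Math. **38**, 36–38, 1937.

[7] Krasovskii N. N., Subbotin A. I., *Game-Theoretical Control Problems*, Springer, New York, 1988.

[8] Kruger A. Y., *About regularity of collections of sets*, Set-Valued Anal. **14**, 187–206, 2006.

[9] Larman D. G., *A new theory of dimension*, Proc. London Math. Soc. **17**, 178–192, 1967.

[10] Lewis A. S., Luke D. R., Malick J., *Local linear convergence for alternating and averaged nonconvex projections*, Found. Comput. Math. **9**, 485–513, 2009.

[11] Maclagan D., Sturmfels B., *Introduction to Tropical Geometry*, Amer. Math. Soc., Providence, 2015.

[12] Mordukhovich B. S., *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

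[13] Ngai H. V., Théra M., *Metric inequality, subdifferential calculus and applications*, Set-Valued Anal. **9**, 187–216, 2001. Numbering follows LACO report 2000-13, Université de Limoges.

[14] Rockafellar R. T., *Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$*, Nonlinear Anal. **3**, 145–154, 1979.

[15] Rockafellar R. T., Wets R. J.-B., *Variational Analysis*, Springer, Berlin, 1998.
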